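\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Rn}{\mathcal{R}_n}

\title{A Sharp Lower Bound on the Worst-Case Prediction Risk\\ of Tuned Ridge Regression over a Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Montiel Olea, Strong, Velez, Xu, and Yu (2026) choose the ridge penalty by minimizing an approximation to the worst-case excess prediction risk over a Euclidean ball. Their approximation covers penalties whose ratio to the sample size has a deterministic limit. We determine how much can be gained by removing this restriction. We keep their framework: a fixed number of covariates, coefficients local to a reference vector, and an asymptotically Gaussian score. Every tuning rule, even one that is told the true coefficients, has asymptotic worst-case excess risk at least $c_*$ times their minimax value, where
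\[
c_*=\min_{u>0}\frac{1+u^2}{2u^2}\,\E[\min\{z^2,u^2\}]\approx0.458,\qquad z\sim\N(0,1).
\]
The bound holds for every dimension, radius, and pair of positive definite covariate and long-run variance matrices. The constant cannot be increased: a feasible rule attains it in one example, and rules that use only the least-squares estimator approach it with two covariates. For average risk under a centered Gaussian prior, the sharp constant with isotropic features is $1-2/\pi$. For general features we prove the average-risk bound with half of that constant.
\end{abstract}

\section{Introduction}

Consider $n$ observations of an outcome $y_i\in\mathbb R$ and covariates $x_i\in\mathbb R^k$, related by
\begin{equation}\label{eq:model}
y_i=x_i^\top\beta_n+\epsilon_i,\qquad \beta_n=\beta_0+b/\sqrt n .
\end{equation}
The reference vector $\beta_0$ is known, the local parameter $b$ is not, and $k$ is fixed. Suppose that the sample second moments of $x_i$ converge to a positive definite matrix $\Sigma$, and that $n^{-1/2}\sum_i x_i\epsilon_i$ is asymptotically centered Gaussian with positive definite variance $\Omega$. Heteroskedasticity and autocorrelation are allowed. Our subject is the choice of $\lambda_n$ in the ridge estimator
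\begin{equation}\label{eq:ridge}
\widehat\beta_{\lambda_n}=\Big(\sum_{i=1}^n x_ix_i^\top+\lambda_n\I_k\Big)^{-1}\Big(\sum_{i=1}^n x_iy_i+\lambda_n\beta_0\Big).
\end{equation}

Montiel Olea, Strong, Velez, Xu, and Yu (2026), henceforth MSVXY, study penalties for which $\lambda_n/n$ converges in probability to a constant $\lambda$. Under stationarity and moment conditions, they show that $n$ times the excess prediction risk converges to an explicit function $R(\lambda;b)$. They recommend the penalty that solves a plug-in version of
\begin{equation}\label{eq:M}
M_B\equiv\min_{\lambda\in[0,\infty]}\ \max_{\|b\|\le B}R(\lambda;b).
\end{equation}

This recommendation is optimal among penalties with a deterministic limit. Many rules are not of this kind. In the simulations of MSVXY, for instance, the ratio $\lambda_n/n$ chosen by cross-validation stays widely dispersed. A penalty that remains random can react to the realized estimation error, and correlation in $\Omega$ can reveal much about that error. How far below $M_B$ can such a penalty bring the worst-case risk?

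Our first result (Theorem \ref{thm:lower}) is a lower bound for all tuning rules. Let $z\sim\N(0,1)$ and define
\begin{equation}\label{eq:c}
H(u)\equiv\E[\min\{z^2,u^2\}],\qquad c_*\equiv\min_{u>0}\frac{1+u^2}{2u^2}H(u).
\end{equation}
Numerically, $c_*\approx0.458$ and $1/c_*\approx2.183$. For every $(k,\Sigma,\Omega,B)$, no tuning rule has asymptotic worst-case scaled excess risk below $c_*M_B$. The bound applies even to an oracle that knows $\beta_n$ and picks the best penalty for each realized sample.

Our second result (Theorem \ref{thm:sharp}) shows that $c_*$ is the best possible constant, and that no oracle is needed to reach it. A feasible rule attains $c_*M_B$ in a location model. With two covariates and heteroskedastic errors, the constant is approached by rules that see only the least-squares estimator. Thus $1/c_*$ is exactly the largest factor by which retuning can improve on the minimax value \eqref{eq:M}.

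Our third result (Theorem \ref{thm:avg}) concerns the other recommendation of MSVXY, which minimizes the average of $R(\lambda;b)$ under a prior. For centered Gaussian priors and isotropic features, the sharp constant is $1-2/\pi$. For general features we obtain half of this constant, and also a bound at each fixed $b$. We do not claim that these last two bounds are sharp.

\medskip
{\scshape Related Literature:} Local asymptotics for the ridge estimator go back to Knight and Fu (2000). Hirano and Wright (2017) use a local framework to compare particular forecasting procedures whose model choices stay random in the limit.

The closest precedent for our question is the Ibragimov--Hasminskii constant. Donoho, Liu, and MacGibbon (1990) show that, for a mean observed in Gaussian white noise and restricted to an orthosymmetric, quadratically convex set, the minimax linear risk is at most $1.25$ times the minimax risk. Their argument covers one case of our limiting problem: isotropic features, where the best ridge estimator is minimax linear, and rules that see only the least-squares estimator. Juditsky and Nemirovski (2018) treat general Gaussian observation schemes at the cost of a logarithmic factor. Both papers take the best \emph{linear} estimator as the benchmark. They do not bound the gain over the best \emph{ridge} estimator, which can be arbitrarily worse (Dhillon, Foster, Kakade, and Ungar, 2013). Theorem \ref{thm:sharp} shows that the factor $1.25$ does fail for ridge tuning.

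A second literature shows that data-driven penalties can nearly match the best fixed penalty under homoskedasticity; see Li (1986), Kneip (1994), and Bellec and Yang (2020). These results either require the optimal scaled risk to diverge or have additive remainders at least of the order of the noise variance. With $k$ fixed, such remainders are as large as the risk itself. Our comparison is multiplicative and has no remainder. In form it resembles the prophet inequality of Krengel and Sucheston (1977), although there is no stopping problem here. We know of no earlier sharp constant for the gain from tuning ridge regression.

\medskip
{\scshape Outline:} Section \ref{sec:frame} defines tuning rules and their risk. Section \ref{sec:main} states the results, and Section \ref{sec:ex} describes the examples. Section \ref{sec:conc} lists what remains open. Proofs are in Appendix \ref{app:proofs}, and two extensions are in Appendix \ref{app:more}.

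\section{Notation and Framework}\label{sec:frame}

We use the high-level conditions of MSVXY.

\begin{assumption}\label{asn}
The data follow \eqref{eq:model}, with $k$ fixed and with a law of $\{(x_i,\epsilon_i)\}_{i=1}^n$ that does not depend on $b$. For positive definite matrices $\Sigma$ and $\Omega$,
\[
\widehat\Sigma\equiv\frac1n\sum_{i=1}^nx_ix_i^\top\overset{p}{\to}\Sigma,\qquad
\eta_n\equiv\frac1{\sqrt n}\sum_{i=1}^nx_i\epsilon_i\overset{d}{\to}\eta\sim\N_k(0,\Omega).
\]
\end{assumption}

A \emph{tuning rule} is a sequence $\lambda_n\in[0,\infty]$ of measurable functions of the data, of $b$, and of any auxiliary randomization. It is \emph{feasible} if it uses only the data. We set $\widehat\beta_\infty=\beta_0$. If $\lambda_n=0$ and $\widehat\Sigma$ is singular, the estimator may be defined arbitrarily. The risk of a rule is
\[
\Rn(\lambda_n;b)\equiv n\,\E\big[(\widehat\beta_{\lambda_n}-\beta_n)^\top\Sigma(\widehat\beta_{\lambda_n}-\beta_n)\big].
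\]
This is $n$ times the excess prediction risk at an independent draw $(x,\epsilon)$ with $\E[xx^\top]=\Sigma$ and $\E[x\epsilon]=0$.

The limiting loss of the scaled penalty $\lambda$ is
\[
L(\lambda;b,\eta)\equiv\big\|\Sigma^{1/2}(\Sigma+\lambda\I_k)^{-1}(\eta-\lambda b)\big\|^2,\qquad L(\infty;b,\eta)\equiv b^\top\Sigma b,
\]
where $\|\cdot\|$ is the Euclidean norm. Define
\[
R(\lambda;b)\equiv\E[L(\lambda;b,\eta)],\qquad O(b)\equiv\E\Big[\min_{\lambda\in[0,\infty]}L(\lambda;b,\eta)\Big].
\]
The function $R$ is $n$ times the approximate excess risk in Theorem 2 of MSVXY, evaluated at $(\Sigma,\Omega)$. We call $O(b)$ the \emph{oracle risk}. Note that its minimum is inside the expectation.

\section{Main Results}\label{sec:main}

\subsection{A Lower Bound on Worst-Case Risk}

The oracle risk bounds the risk of every rule, whether or not $\lambda_n/n$ converges.

\begin{proposition}[Reduction to the oracle risk]\label{prop:red}
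Under Assumption \ref{asn}, every tuning rule satisfies $\liminf_n\Rn(\lambda_n;b)\ge O(b)$ for every $b\in\mathbb R^k$.
\end{proposition}
\begin{proof}See Appendix \ref{app:red}.\end{proof}

The main task is therefore to compare the oracle risk with $M_B$.

\begin{theorem}[Lower bound for all tuning rules]\label{thm:lower}
For every $k\ge1$, all positive definite $\Sigma$ and $\Omega$, and every $B>0$,
\begin{equation}\label{eq:main}
\sup_{\|b\|\le B}\E\Big[\min_{\lambda\in[0,\infty]}L(\lambda;b,\eta)\Big]\ \ge\ c_*\min_{\lambda\in[0,\infty]}\ \max_{\|b\|\le B}\E[L(\lambda;b,\eta)].
\end{equation}
Consequently, under Assumption \ref{asn}, every tuning rule satisfies
\[
\sup_{\|b\|\le B}\ \liminf_{n\to\infty}\Rn(\lambda_n;b)\ge c_*M_B .
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

The oracle has three advantages over a fixed penalty. It can adapt to the direction of $b$, it can shrink more when the noise is large, and it can make the shrinkage bias cancel the noise. With one covariate, the constant $c_*$ comes from a short calculation (Section \ref{sec:dgp1}). Theorem \ref{thm:lower} says that no spectrum of $\Sigma$ and no correlation pattern in $\Omega$ allows these advantages to compound beyond the one-covariate case.

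The proof has three parts. First, we add the losses at $b$ and $-b$, allowing a different penalty for each. An algebraic identity bounds the sum from below by an expression with no cross term between bias and noise, in which the two penalties enter only through their product. Second, we show that if the bias part of this expression is at most $2c_*$ times the worst-case squared bias of a fixed penalty, then its variance part is at least $2c_*$ times the variance of that penalty, in every eigendirection of $\Sigma$. Third, a separation and connectedness argument finds a fixed penalty at which the bias comparison is an equality. This last step does not require convexity of $R$ in $\lambda$, which fails in general.

\subsection{Sharpness of the Constant}

Let $u_*\approx0.354$ be a minimizer in \eqref{eq:c}, and let $\widehat\beta_{\rm OLS}$ be the least-squares estimator.

\begin{theorem}[The constant is sharp for feasible rules]\label{thm:sharp}
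Let $B=u_*$.
\begin{enumerate}
\item[(1)] There are an i.i.d.\ data generating process with $k=1$ that satisfies Assumption \ref{asn} and a feasible tuning rule such that
\[
\lim_{n\to\infty}\ \sup_{|b|\le B}\Rn(\lambda_n;b)=c_*M_B .
\]
\item[(2)] For every $\varepsilon>0$ there are an i.i.d.\ data generating process with $k=2$ that satisfies Assumption \ref{asn} and a function $h:\mathbb R^2\to[0,\infty]$ such that the rule $\lambda_n=n\,h\big(\sqrt n(\widehat\beta_{\rm OLS}-\beta_0)\big)$ satisfies
\[
\limsup_{n\to\infty}\ \sup_{\|b\|\le B}\Rn(\lambda_n;b)\le(c_*+\varepsilon)M_B .
\]
In this process the covariates are Gaussian, and the errors are conditionally Gaussian and heteroskedastic.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:sharp}.\end{proof}

The rule in part (1) uses information about $\beta_n$ that least squares discards. Part (2) shows that the constant stays the same when such information is ruled out.

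\subsection{A Lower Bound on Average Risk}

For a prior $\Pi$ on $b$, the average-risk recommendation of MSVXY has value
\[
M_\Pi\equiv\min_{\lambda\in[0,\infty]}\int R(\lambda;b)\,d\Pi(b).
\]
By Proposition \ref{prop:red} and Fatou's lemma, every tuning rule satisfies $\liminf_n\int\Rn\,d\Pi\ge\int O\,d\Pi$.

\begin{theorem}[Pointwise and average risk]\label{thm:avg}
Let $\Sigma$ and $\Omega$ be positive definite, and let $\Pi$ be a centered Gaussian distribution on $\mathbb R^k$.
\begin{enumerate}
\item[(1)] For every $b$, $O(b)\ge\frac12H(1)\min_\lambda R(\lambda;b)$, where $\frac12H(1)\approx0.258$.
\item[(2)] $\int O\,d\Pi\ge\frac12(1-2/\pi)M_\Pi$.
\item[(3)] If $\Sigma=\sigma_x^2\I_k$, then $\int O\,d\Pi\ge(1-2/\pi)M_\Pi$. This constant is sharp: for the process and rule of Theorem \ref{thm:sharp}(1) and $\Pi=\N(0,1)$, we have $\int\Rn\,d\Pi\to(1-2/\pi)M_\Pi$.
\end{enumerate}
\end{theorem}
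\begin{proof}See Appendix \ref{app:avg}.\end{proof}

Theorem 3 of MSVXY gives two closed-form penalties for isotropic features. Since a model with $k=1$ is isotropic, our results give the exact room for improvement for both. The largest possible factor is $1/c_*\approx2.183$ for the minimax formula. For the average-risk formula with a centered Gaussian prior, it is $\pi/(\pi-2)\approx2.752$.

\section{Examples}\label{sec:ex}

The first two designs are the ones in Theorem \ref{thm:sharp}. The third shows that the lower bound does not extend beyond the ridge family.

\subsection{DGP-1}\label{sec:dgp1}

Let $x_i=1$, and let the $\epsilon_i$ be i.i.d.\ uniform on $[-\sqrt3,\sqrt3]$. Then $\Sigma=\Omega=1$ and $M_B=B^2/(1+B^2)$. As the penalty varies, $\sqrt n(\widehat\beta_{\lambda_n}-\beta_0)$ traces the segment between $0$ and $b+\eta_n$. The distance from $b$ to this segment is $d(b,\eta_n)$, where
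\begin{equation}\label{eq:d}
d(b,\eta)\equiv\min\{|b|,|\eta|\}\,\mathbf 1\{b\eta<0\}.
\end{equation}
Hence $O(b)=H(|b|)/2$, and the ratio $O(B)/M_B$ is the function minimized in \eqref{eq:c}.

The feasible rule imitates the oracle. It selects the point of the ridge path nearest to the midrange $\widetilde\beta=(\min_iy_i+\max_iy_i)/2$.

\subsection{DGP-2}\label{sec:dgp2}

Fix $\delta\in(0,1)$, and let $z,z'$ be independent standard normal variables. Set
\[
\Sigma=\operatorname{diag}(1,\delta^4),\qquad \eta=(z,\ \delta^3z+\delta^4z')^\top,\qquad\Omega=\operatorname{Var}(\eta).
\]
To realize these matrices, choose $C$ with $\Omega/C\preceq\Sigma$. Let $v(x)$ be $C$ times the ratio of the $\N_2(0,\Omega/C)$ density to the $\N_2(0,\Sigma)$ density. Draw i.i.d.\ pairs with $x_i\sim\N_2(0,\Sigma)$ and $\epsilon_i\mid x_i\sim\N(0,v(x_i))$. Then $v$ is bounded and $\E[v(x_i)x_ix_i^\top]=\Omega$.

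The limit in distribution of $\sqrt n(\widehat\beta_{\rm OLS}-\beta_0)$ is
\[
\widehat b=(b_1+z,\ \ b_2+z/\delta+z')^\top .
\]
The second coefficient hardly matters for prediction. Its estimate nevertheless reveals the error in the first, because
\begin{equation}\label{eq:proxy}
\widehat b_1-\delta\widehat b_2=b_1-\delta(b_2+z').
\end{equation}
Define $h(\widehat b)\in[0,\infty]$ so that $\widehat b_1/(1+h(\widehat b))$ is the point between $0$ and $\widehat b_1$ nearest to $\widehat b_1-\delta\widehat b_2$. Set $h=0$ when $\widehat b_1=0$. As $\delta\to0$, the limiting worst-case risk of this rule approaches that of the oracle in DGP-1.

\subsection{DGP-3}

Let $B=1$, $\delta\in(0,1)$, $\Sigma=\operatorname{diag}(1,\delta)$, and $\Omega=\operatorname{diag}(\delta,1/\delta)$. Taking $b=(1,0)^\top$ gives
\[
M_1\ge\min_\lambda\Big\{\frac{\lambda^2}{(1+\lambda)^2}+\frac1{(\delta+\lambda)^2}\Big\}\ge\min_\lambda\frac{\lambda^2+1}{(1+\lambda)^2}=\frac12 .
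\]
By Theorem \ref{thm:lower}, every tuned ridge estimator has asymptotic worst-case risk at least $c_*/2$. Now estimate the first coefficient by least squares and set the second to its reference value. In the limiting problem, this estimator has worst-case risk $2\delta$. A change of estimator can therefore gain an unbounded factor over every ridge tuning rule. Dhillon et al.\ (2013) give a related example for fixed penalties, with homoskedastic errors and growing dimension.

\section{Conclusion}\label{sec:conc}

Under Assumption \ref{asn}, retuning can divide the minimax value of MSVXY over a Euclidean ball by at most $1/c_*\approx2.183$, and this factor is attained. Two questions remain open. One is the sharp constant for feasible rules under homoskedastic Gaussian errors, a case our examples do not cover. The other is whether the average-risk constant $1-2/\pi$ holds for nonisotropic features when the Gaussian prior is spherical.

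\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item \textsc{Bellec, P. C. and D. Yang} (2020): ``The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers,'' \emph{International Conference on Machine Learning}; arXiv:1905.12517.
\item \textsc{Dhillon, P. S., D. P. Foster, S. M. Kakade, and L. H. Ungar} (2013): ``A risk comparison of ordinary least squares vs ridge regression,'' \emph{Journal of Machine Learning Research}, 14, 1505--1511.
\item \textsc{Donoho, D. L., R. C. Liu, and B. MacGibbon} (1990): ``Minimax risk over hyperrectangles, and implications,'' \emph{Annals of Statistics}, 18, 1416--1437.
\item \textsc{Hirano, K. and J. H. Wright} (2017): ``Forecasting with model uncertainty: Representations and risk reduction,'' \emph{Econometrica}, 85, 617--643.
\item \textsc{Juditsky, A. and A. Nemirovski} (2018): ``Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss,'' \emph{Annals of Statistics}, 46, 1603--1629.
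\item \textsc{Kneip, A.} (1994): ``Ordered linear smoothers,'' \emph{Annals of Statistics}, 22, 835--866.
\item \textsc{Knight, K. and W. Fu} (2000): ``Asymptotics for lasso-type estimators,'' \emph{Annals of Statistics}, 28, 1356--1378.
\item \textsc{Krengel, U. and L. Sucheston} (1977): ``Semiamarts and finite values,'' \emph{Bulletin of the American Mathematical Society}, 83, 745--747.
\item \textsc{Li, K.-C.} (1986): ``Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing,'' \emph{Annals of Statistics}, 14, 1101--1112.
\item \textsc{Montiel Olea, J. L., R. Strong, A. Velez, Z. Xu, and H. Yu} (2026): ``A simple approximation to the distribution of the ridge regression estimator,'' arXiv:2608.02539.
\end{list}

\appendix
\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:red}}\label{app:red}

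Put $t=\lambda_n/(n+\lambda_n)\in[0,1]$. When $\widehat\Sigma$ is positive definite,
\[
\sqrt n(\widehat\beta_{\lambda_n}-\beta_n)=\big((1-t)\widehat\Sigma+t\I_k\big)^{-1}\big((1-t)\eta_n-tb\big).
\]
Let $\psi(\widehat\Sigma,\eta_n)$ be the minimum over $t\in[0,1]$ of the squared $\Sigma$-norm of the right side, and set $\psi=0$ when $\widehat\Sigma$ is singular. Then $\Rn(\lambda_n;b)\ge\E[\psi(\widehat\Sigma,\eta_n)]$. Since $[0,1]$ is compact, $\psi$ is continuous wherever its first argument is positive definite. Hence $\psi(\widehat\Sigma,\eta_n)$ converges in distribution to $\min_\lambda L(\lambda;b,\eta)$. Fatou's lemma gives the claim. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Rotate coordinates so that $\Sigma=\operatorname{diag}(s_1,\dots,s_k)$. Write
\[
\xi_j=\eta_j/\sqrt{s_j}=\sigma_jz_j,\qquad\theta_j=\sqrt{s_j}\,b_j,\qquad q_j=q_j(\lambda)=\frac{\lambda}{s_j+\lambda},
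\]
with $q_j(\infty)=1$. Each $z_j$ is standard normal, and the $z_j$ may be correlated. Then
\begin{align}
L(\lambda;b,\eta)&=\sum_j\big((1-q_j)\xi_j-q_j\theta_j\big)^2,\label{eq:L}\\
\max_{\|b\|\le B}R(\lambda;b)&=B^2\max_js_jq_j^2+\sum_j\sigma_j^2(1-q_j)^2.\label{eq:R}
\end{align}

Set $\gamma=2c_*$, so that
\begin{equation}\label{eq:gamma}
H(u)\ge\gamma\,\frac{u^2}{1+u^2}\quad\text{for all }u>0.
\end{equation}
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Integration by parts gives $H(u)=1-2u\phi(u)+2(u^2-1)(1-\Phi(u))$. Thus $H(1/3)=0.0916\ldots$, $H(1)=0.5160\ldots$, and $H(2)=0.9205\ldots$. The only numerical facts about $H$ that we need are
\begin{equation}\label{eq:num}
\gamma\le10H(1/3)<0.92<H(2),\qquad H(1)>0.51.
\end{equation}
The function $(1+u^2)H(u)/u^2$ tends to $1$ at both ends of $(0,\infty)$, so the minimum in \eqref{eq:c} is attained and positive.

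The first lemma removes the cross term between bias and noise.

\begin{lemma}\label{lem:pair}
Let $s,\lambda_+,\lambda_-\in(0,\infty)$, $\xi,\theta\in\mathbb R$, and $\rho\in[0,1)$. Put $\ell=(1+\rho)/(1-\rho)$ and $A=s^2/(s^2+\ell\lambda_+\lambda_-)$. Then
\[
\Big(\frac{s\xi-\lambda_+\theta}{s+\lambda_+}\Big)^2+\Big(\frac{s\xi+\lambda_-\theta}{s+\lambda_-}\Big)^2\ \ge\ A\xi^2+(1-\rho)(1-A)\theta^2 .
\]
\end{lemma}

\begin{proof}
Call the two fractions $e_+$ and $e_-$. Put $N=e_+^2+e_-^2$ and $t=\lambda_+\lambda_-/s^2$. By definition,
\[
\lambda_+(\theta+e_+)=s(\xi-e_+),\qquad\lambda_-(e_--\theta)=s(\xi-e_-).
\]
Multiplying these gives $(\xi-e_+)(\xi-e_-)+t(\theta+e_+)(\theta-e_-)=0$. Apply the identity $2(x-y)(x-y')=x^2+(x-y-y')^2-y^2-y'^2$ to both products. The result is
\[
(1+t)N=\xi^2+t\theta^2+(\xi-e_+-e_-)^2+t(\theta+e_+-e_-)^2 .
\]
For every real $x$ we have $(\theta+x)^2\ge\rho\theta^2-\frac{\rho}{1-\rho}x^2$, since the difference is $((1-\rho)\theta+x)^2/(1-\rho)$. Use this with $x=e_+-e_-$, for which $x^2\le2N$. We obtain
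\[
(1+\ell t)N\ge\xi^2+(1+\rho)t\theta^2=\xi^2+(1-\rho)\ell t\,\theta^2 .
\]
Divide by $1+\ell t=1/A$.
\end{proof}

The second lemma limits how much variance can be removed by a shrinkage factor that depends on the noise. For $r\in(0,1]$ and $A\in[0,1]$, define
\[
T_r(A)=\frac{r^2A}{r^2A+1-A}.
\]
This map multiplies the odds $A/(1-A)$ by $r^2$.

\begin{lemma}\label{lem:gauss}
Let $z\sim\N(0,1)$, and let $A\in[0,1]$ be any random variable on the same probability space. Fix $r\in(0,1]$, and put $p=\E[1-A]$ and $V=\E[z^2T_r(A)]$.
\begin{enumerate}
\item[(a)] For every $u>0$, $\ V\ge\dfrac{4r^2}{(1+r^2)^2}\big(H(u)-u^2p\big)$.
\item[(b)] If $p\le\gamma q^2$ for some $q\in(0,1)$, then $V\ge\dfrac{4r^2}{(1+r^2)^2}\,\gamma(1-q)^2$.
\item[(c)] $(r^2+V)(r^2+p)\ge2r^2/\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $r=1$, take expectations in $z^2A+u^2(1-A)\ge\min\{z^2,u^2\}$. If $r<1$, put $u_2=2u/(1+r^2)$ and $u_1=r^2u_2$, so that $u$ is the midpoint of $[u_1,u_2]$. Let $w_A=Au_1+(1-A)u_2$. Bound $\min\{z^2/w^2,1\}$ by $1$ for $w\le w_A$ and by $z^2/w^2$ for $w>w_A$. This gives
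\[
\frac1{u_2-u_1}\int_{u_1}^{u_2}\min\{z^2/w^2,1\}\,dw\le1-A+\frac{z^2A}{u_2w_A}=1-A+\frac{z^2T_r(A)}{u_1u_2}.
\]
The function $g(w)=\E[\min\{z^2/w^2,1\}]=H(w)/w^2$ is convex, because
\[
g'(w)=-\frac{2}{w^3}\E[z^2\mathbf 1\{|z|\le w\}]=-4\int_0^1x^2\phi(wx)\,dx
\]
is increasing. Taking expectations and applying Jensen's inequality gives $g(u)\le p+V/(u_1u_2)$. Since $u_1u_2=4r^2u^2/(1+r^2)^2$, part (a) follows.

(b) Take $u^2=(1-q)/q$ in (a). By \eqref{eq:gamma}, $H(u)-u^2p\ge\gamma(1-q)-\gamma q(1-q)=\gamma(1-q)^2$.

(c) Let $D=r^2A+1-A$. Then $r^2+T_r(A)=r^2(D+A)/D\ge r^2/D$ and $r^2+1-A\ge D$. By the Cauchy--Schwarz inequality,
\[
(r^2+V)(r^2+p)\ge r^2\,\E[z^2/D]\,\E[D]\ge r^2(\E|z|)^2=2r^2/\pi.\qedhere
\]
\end{proof}

We now compare random penalties with a fixed one. Let $\mathcal Q$ be the convex set of joint laws of $(z_1,\dots,z_k,Y)$ under which $Y\in(0,\infty)$ and $(z_1,\dots,z_k)$ has its given distribution. The variable $Y$ will play the role of $\lambda_+\lambda_-$. For $Q\in\mathcal Q$ and a fixed $\lambda\in[0,\infty]$, define
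\[
\rho_j=\max\{\tfrac12-2q_j(\lambda),0\},\qquad\ell_j=\frac{1+\rho_j}{1-\rho_j}\in[1,3],\qquad A_j=\frac{s_j^2}{s_j^2+\ell_jY},
\]
\[
U_j(Q,\lambda)=(1-\rho_j)\,\E_Q[1-A_j],\qquad V_j(Q,\lambda)=\E_Q[z_j^2A_j].
\]
Both $U_j$ and $V_j$ are affine in $Q$. By dominated convergence, they are continuous in $\lambda\in[0,\infty]$ for each $Q$.

\begin{lemma}\label{lem:compare}
Let $Q\in\mathcal Q$ and $\lambda\in(0,\infty)$. If
\begin{equation}\label{eq:hyp}
\max_js_jU_j\le\gamma\max_js_jq_j^2,
\end{equation}
then $V_i\ge\gamma(1-q_i)^2$ for every $i$.
\end{lemma}

\begin{proof}
Put $p_j=\E_Q[1-A_j]$. Note that $s_jq_j^2=\lambda q_j(1-q_j)\le\lambda/4$ for every $j$.

\emph{Case 1: $q_i\le1/2$.} Let $t=\lambda/s_i=q_i/(1-q_i)\le1$. By \eqref{eq:hyp}, $p_i\le\gamma t/(4(1-\rho_i))$. We use Lemma \ref{lem:gauss}(a) with $z=z_i$, $A=A_i$, and $r=1$.

Suppose first that $q_i\le3/8$. Then
\[
(1-\rho_i)(1-q_i)(2-q_i)\ge1 .
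\]
Indeed, for $q_i\le1/4$ the left side is $1+\frac52q_i-\frac{11}2q_i^2+2q_i^3\ge1$. For $1/4\le q_i\le3/8$ it is at least $65/64$. Hence $t/(1-\rho_i)\le q_i(2-q_i)$. Taking $u=2$ and using \eqref{eq:num},
\[
V_i\ge H(2)-\frac{\gamma t}{1-\rho_i}\ge\gamma-\gamma q_i(2-q_i)=\gamma(1-q_i)^2 .
\]

Suppose next that $3/8<q_i\le1/2$. Then $\rho_i=0$ and $t\in[3/5,1]$. The convex function $t/4+(1+t)^{-2}$ is below $0.55$ at both endpoints of this interval, and $0.55\gamma<H(1)$. Taking $u=1$,
\[
V_i\ge H(1)-\gamma t/4\ge\gamma(1+t)^{-2}=\gamma(1-q_i)^2 .
\]

\emph{Case 2: $q_i>1/2$.} Let $j$ maximize $s_jq_j^2$. Write $a=1-q_i<1/2$, $q=q_j$, and $\rho=\rho_j$. We must show that $V_i\ge\gamma a^2$. The choice of $j$ gives $q(1-q)\ge a(1-a)$, so $a\le q\le1-a$. By \eqref{eq:hyp}, $p_j\le\gamma q^2/(1-\rho)$. Since $\ell_i=1$, comparing odds shows that $A_i=T_r(A_j)$, where
\begin{equation}\label{eq:r}
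r=\sqrt{\ell_j}\,\frac{s_i}{s_j}=\sqrt{\ell_j}\,\frac{aq}{(1-a)(1-q)} .
\end{equation}
If $q\ge1/4$, then $\rho=0$ and $\ell_j=1$, and $r\le1$ because $a+q\le1$. If $q<1/4$, then $r^2\le3/81=1/27$ because $a\le q$. In both cases Lemma \ref{lem:gauss} applies with $z=z_i$ and $A=A_j$, so that $p=p_j$ and $V=V_i$.

Suppose first that $q\ge1/4$ and $r\ge1-2q$. Then $2q(1-r)\ge(1-r)^2$, which is equivalent to $q+r(1-q)\ge(1+r^2)/2$. Solving \eqref{eq:r} for $a$ gives
\[
a=\frac{r(1-q)}{q+r(1-q)}\le\frac{2r(1-q)}{1+r^2}.
\]
Lemma \ref{lem:gauss}(b) now yields $V_i\ge\gamma a^2$.

In the remaining cases, either $q<1/4$, or $q\ge1/4$ and $r<1-2q$. In both, $q<1/2$. Suppose that $V_i<\gamma a^2$. Lemma \ref{lem:gauss}(c), \eqref{eq:r}, and \eqref{eq:num} give
\begin{equation}\label{eq:contra}
\frac2\pi\le\Big(1+\frac{\gamma a^2}{r^2}\Big)\Big(r^2+\frac{\gamma q^2}{1-\rho}\Big)\le r^2+\Psi(a,q),
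\end{equation}
where, with $\rho=\max\{\frac12-2q,0\}$,
\[
\Psi(a,q)=0.92\Big(a^2+\frac{q^2}{1-\rho}\Big)+0.92^2\,\frac{(1-a)^2(1-q)^2}{1+\rho}.
\]
The square of an affine function divided by a positive affine function is convex. So $\Psi$ is convex in $a$, and it is convex in $q$ on each of $[0,\frac14]$ and $[\frac14,\frac12]$. On each of the two rectangles obtained by letting $a\in[0,\frac12]$, its maximum is therefore at a corner. The corner values, rounded upward, are
\[
\begin{array}{c|ccc}
\Psi& q=0&q=1/4&q=1/2\\\hline
a=0&0.565&0.534&0.442\\
a=1/2&0.372&0.407&0.513
\end{array}
\]
If $q<1/4$, the right side of \eqref{eq:contra} is at most $1/27+0.565<0.61$. If $q\ge1/4$ and $r<1-2q$, then $a\le q$ and \eqref{eq:r} give
\[
r\le\min\Big\{\frac{q^2}{(1-q)^2},\,1-2q\Big\}\le0.3 .
\]
Here the first term is used for $q\le0.35$ and the second for $q\ge0.35$. The right side of \eqref{eq:contra} is then at most $0.09+0.534=0.624$. Both bounds contradict $2/\pi>0.636$.
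\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix numbers $K>K'>2\sup_{\|b\|\le B}O(b)$. It suffices to show that $K\ge\gamma M_B$. Define
\[
W(Q,\lambda)=B^2\max_js_jU_j+\sum_i\sigma_i^2V_i,\qquad
\Delta(Q,\lambda)=\max_js_jU_j-\gamma\max_js_jq_j^2,
\]
and let $S=\{(Q,\lambda)\in\mathcal Q\times[0,\infty]:W(Q,\lambda)<K\}$.

\emph{Step 1: for every $\lambda\in[0,\infty]$ there is a $Q$ with $(Q,\lambda)\in S$.} Fix $\lambda$. Given a probability vector $w\in\mathbb R^k$, let $b_j=B\sqrt{w_j}$. The loss is continuous in the penalty on $[0,\infty]$. We can therefore choose measurable functions $\lambda_\pm$ of $\eta$, with positive rational values, such that
\[
\E[L(\lambda_+;b,\eta)+L(\lambda_-;-b,\eta)]\le K'.
\]
Let $Q$ be the law of $(z_1,\dots,z_k,\lambda_+\lambda_-)$. Apply Lemma \ref{lem:pair} to coordinate $j$ of \eqref{eq:L} with $\rho=\rho_j$, sum over $j$, and take expectations. This gives
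\[
\sum_jw_jJ_j(Q)\le K',\qquad\text{where }J_j(Q)=B^2s_jU_j(Q,\lambda)+\sum_i\sigma_i^2V_i(Q,\lambda).
\]
The set $\{J(Q):Q\in\mathcal Q\}\subset\mathbb R^k$ is convex. If it did not meet $(-\infty,K)^k$, a separating hyperplane would give a probability vector $w$ with $\sum_jw_jJ_j(Q)\ge K$ for all $Q$. We have just shown that no such $w$ exists. Hence some $Q$ has $W(Q,\lambda)=\max_jJ_j(Q)<K$.

\emph{Step 2: matching the bias.} Suppose that some $(Q,\infty)\in S$ has $\Delta(Q,\infty)\ge0$. Then \eqref{eq:R} gives $K>\gamma B^2\max_js_j\ge\gamma M_B$, and we are done. So assume that $\Delta<0$ at every point of $S$ with $\lambda=\infty$. At $\lambda=0$ we always have $\Delta>0$, because $q_j=0$ and $Y>0$.

We claim that $\Delta$ vanishes somewhere on $S$. Suppose not, and define
\[
\Lambda_\pm=\{\lambda\in[0,\infty]:\ (Q,\lambda)\in S\text{ and }\pm\Delta(Q,\lambda)>0\text{ for some }Q\}.
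\]
These sets are open, by continuity in $\lambda$ for fixed $Q$. By Step 1 they cover $[0,\infty]$, with $0\in\Lambda_+$ and $\infty\in\Lambda_-$. Since $[0,\infty]$ is connected, they share a point $\lambda$. Let $Q_+$ and $Q_-$ be the corresponding laws. Every mixture $Q$ of $Q_+$ and $Q_-$ has $(Q,\lambda)\in S$, because $W$ is convex in $Q$. Along these mixtures $\Delta$ is continuous and changes sign, so it has a zero. This contradiction proves the claim.

\emph{Step 3: comparing the variance.} Take $(Q,\lambda)\in S$ with $\Delta(Q,\lambda)=0$. By Step 2, $0<\lambda<\infty$. Lemma \ref{lem:compare} and \eqref{eq:R} give
\[
K>W(Q,\lambda)\ge\gamma\Big(B^2\max_js_jq_j^2+\sum_i\sigma_i^2(1-q_i)^2\Big)\ge\gamma M_B .
\]
This proves \eqref{eq:main}. The statement about tuning rules follows from Proposition \ref{prop:red}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

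Since $B=u_*$, we have $H(B)/2=c_*B^2/(1+B^2)$.

\emph{Part (1).} Use DGP-1. Projection onto a segment is $1$-Lipschitz, so
\begin{equation}\label{eq:lip}
\sqrt n\,|\widehat\beta_{\lambda_n}-\beta_n|\le d(b,\eta_n)+\sqrt n\,|\widetilde\beta-\beta_n| .
\end{equation}
The distances from the extreme order statistics of the errors to $\pm\sqrt3$ have second moments of order $n^{-2}$. Hence the last term in \eqref{eq:lip}, whose law does not depend on $b$, tends to zero in $L^2$. By the symmetry of $\eta_n$ and the central limit theorem,
\[
\sup_{|b|\le B}\E[d(b,\eta_n)^2]=\tfrac12\E[\min\{B^2,\eta_n^2\}]\to\tfrac12H(B)=c_*M_B .
\]
Thus the limit superior of the worst-case risk is at most $c_*M_B$. Theorem \ref{thm:lower} gives the matching bound on the limit inferior.

\emph{Part (2).} Use DGP-2, and consider first the limiting loss $L(h(\widehat b);b,\eta)$ for $\|b\|\le B$. By \eqref{eq:proxy} and the Lipschitz property of projection, the first error term in \eqref{eq:L} has absolute value at most $d(b_1,z)+\delta(B+|z'|)$. The second is a convex combination of $\xi_2=\delta z+\delta^2z'$ and $-\theta_2=-\delta^2b_2$. Therefore
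\[
\limsup_{\delta\to0}\ \sup_{\|b\|\le B}\E[L(h(\widehat b);b,\eta)]\le\tfrac12H(B).
\]
Taking $b=(B,0)^\top$ and keeping only the first coordinate shows that $M_B\ge B^2/(1+B^2)$ for every $\delta$. So we can fix $\delta$ for which the limiting worst-case risk is at most $(c_*+\varepsilon)M_B$.

It remains to pass from the limit to the sample. Let $b^{(n)}\to b$ be any convergent sequence of local parameters in the ball. Put $\widehat b_n=b^{(n)}+\widehat\Sigma^{-1}\eta_n$. The scaled error of the rule is
\[
\big(\widehat\Sigma+h(\widehat b_n)\I_2\big)^{-1}\widehat\Sigma\,\widehat b_n-b^{(n)},
\]
where the first term is zero if $h=\infty$. As a map into $[0,\infty]$, $h$ is continuous outside the null set $\{\widehat b_1=0\}$. Hence the scaled loss converges in distribution to $L(h(\widehat b);b,\eta)$.

The norm of the scaled error is at most $2B+\|\widehat\Sigma^{-1}\eta_n\|$. Given the covariates, $\widehat\Sigma^{-1}\eta_n$ is centered Gaussian with variance at most $(\sup v)\widehat\Sigma^{-1}$. Each diagonal entry of $\widehat\Sigma^{-1}$ is distributed as a constant times $n/\chi^2_{n-1}$. So $\E\|\widehat\Sigma^{-1}\eta_n\|^4$ is bounded for large $n$, the losses are uniformly integrable, and the risks converge. The same argument applies along any subsequence, and compactness of the ball gives the claim. \qed

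\subsection{Proof of Theorem \ref{thm:avg}}\label{app:avg}

We use the coordinates of Appendix \ref{app:lower}. In part (1), $b$ is fixed. In parts (2) and (3), $b\sim\Pi$ independently of $\eta$, and expectations include $b$. We may assume that $b$ is not almost surely zero, since otherwise the lower bounds equal zero.

The symmetry of $\eta$ gives $O(b)=O(-b)$. Lemma \ref{lem:pair}, with $\rho=0$ and $\nu^2=\lambda_+\lambda_-$, therefore yields
\begin{equation}\label{eq:avg}
2\,\E[O(b)]\ge\E\Big[\inf_{\nu>0}\sum_j\frac{s_j^2\xi_j^2+\nu^2\theta_j^2}{s_j^2+\nu^2}\Big]\ge\E\Big[\inf_{\nu>0}\{\widehat F(\nu)+\widehat G(\nu)\}\Big],
\end{equation}
where $\widehat F(\nu)=\sum_jq_j(\nu)^2\theta_j^2$ and $\widehat G(\nu)=\sum_j(1-q_j(\nu))^2\xi_j^2$. The second inequality uses $s_j^2+\nu^2\le(s_j+\nu)^2$.

\emph{Parts (1) and (2).} Let $F=\E\widehat F$, $G=\E\widehat G$, and $m=\min_{\nu\in[0,\infty]}(F+G)$. Then $m=\min_\lambda R(\lambda;b)$ in part (1), and $m=M_\Pi$ in part (2). On $(0,\infty)$ we have $F'>0>G'$. Also $F(0)=G(\infty)=0$, so $m\le\min\{F(\infty),G(0)\}$. For $t\in(0,m)$, define
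\[
X_t=(\widehat F'/F')\big(F^{-1}(t)\big),\qquad Z_t=(\widehat G'/G')\big(G^{-1}(m-t)\big).
\]
A change of variables gives, for every $\nu$,
\[
\widehat F(\nu)\ge\int_0^mX_t\mathbf 1\{t\le F(\nu)\}\,dt,\qquad
\widehat G(\nu)\ge\int_0^mZ_t\mathbf 1\{m-t\le G(\nu)\}\,dt .
\]
Since $F(\nu)+G(\nu)\ge m$, at least one indicator equals one for each $t$. So \eqref{eq:avg} implies
\[
2\,\E[O(b)]\ge\int_0^m\E[\min\{X_t,Z_t\}]\,dt .
\]
The variable $Z_t$ is a convex combination of the $z_j^2$ with deterministic weights. In part (1), $X_t=1$. In part (2), $X_t$ is such a combination of squared standard normal variables that are independent of $\eta$.

Let $w,z$ be independent standard normal variables. The minimum is concave in each argument, so the integrand is at least $H(1)$ in part (1). In part (2) it is at least
\[
\E[\min\{w^2,z^2\}]=1-\tfrac12\E|(w-z)(w+z)|=1-2/\pi .
\]

\emph{Part (3).} When all the $s_j$ are equal, the first infimum in \eqref{eq:avg} is $\min\{\|\theta\|^2,\|\xi\|^2\}$. Let $\tau^2=\E\|\theta\|^2$ and $\sigma^2=\E\|\xi\|^2$. The same concavity argument gives $2\,\E[O(b)]\ge\E[\min\{\tau^2w^2,\sigma^2z^2\}]$. With $\alpha=\arctan(\tau/\sigma)$,
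\[
M_\Pi=\frac{\tau^2\sigma^2}{\tau^2+\sigma^2}=\sigma^2\sin^2\alpha=\tau^2\cos^2\alpha .
\]
In polar coordinates,
\begin{align*}
\E[\min\{\tau^2w^2,\sigma^2z^2\}]&=\frac4\pi\Big(\sigma^2\int_0^\alpha\sin^2x\,dx+\tau^2\int_\alpha^{\pi/2}\cos^2x\,dx\Big)\\
&=\frac{2M_\Pi}{\pi}\Big(f(\alpha)+f\big(\tfrac\pi2-\alpha\big)\Big),
\end{align*}
where $f(\alpha)=(\alpha-\sin\alpha\cos\alpha)/\sin^2\alpha=-(\alpha\cot\alpha)'$. The expansion $\alpha\cot\alpha=1-2\sum_{j\ge1}\zeta(2j)(\alpha/\pi)^{2j}$ shows that $f$ is convex on $(0,\pi)$. Hence $f(\alpha)+f(\pi/2-\alpha)\ge2f(\pi/4)=\pi-2$, which proves the lower bound.

For sharpness, use DGP-1 with $\Pi=\N(0,1)$, so that $M_\Pi=1/2$. By \eqref{eq:lip},
\[
\limsup_n\int\Rn\,d\Pi\le\tfrac12\E[\min\{w^2,z^2\}]=(1-2/\pi)M_\Pi .
\]
The lower bound just proved shows that the limit exists and equals this value. \qed

\section{Additional Results}\label{app:more}

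\subsection{Fixed Designs of Any Dimension}

Inequality \eqref{eq:main} also holds in finite samples with Gaussian errors. Let $y=X\beta+\epsilon$, where $X$ is a fixed nonzero $n\times k$ matrix and $\epsilon$ is centered Gaussian with any positive definite covariance matrix. We allow $k>n$. Then, for every $B>0$,
\[
\sup_{\|\beta-\beta_0\|\le B}\E\Big[\inf_{\lambda>0}\|X(\widehat\beta_\lambda-\beta)\|^2\Big]\ge c_*\inf_{\lambda>0}\ \sup_{\|\beta-\beta_0\|\le B}\E\|X(\widehat\beta_\lambda-\beta)\|^2 .
\]
To see this, let $b$ be the projection of $\beta-\beta_0$ onto the row space of $X$. It ranges over the ball of radius $B$ in that space. There, $\Sigma=X^\top X$ is positive definite and $\eta=X^\top\epsilon$ is a nondegenerate Gaussian vector. The loss equals $L(\lambda;b,\eta)$, so \eqref{eq:main} applies.

\subsection{Other Parameter Sets}

MSVXY also allow parameter sets other than balls. For every nonempty compact $\mathcal B\subset\mathbb R^k$ and all positive definite $\Sigma$ and $\Omega$,
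\[
\sup_{b\in\mathcal B}O(b)\ge\tfrac18\min_\lambda\max_{b\in\mathcal B}R(\lambda;b).
\]
By continuity, there is a $\lambda_0\in[0,\infty]$ at which the largest squared bias over $\mathcal B$ equals the variance. Call this common value $m_0$. The minimax value is then at most $2m_0$. Let $b\in\mathcal B$ attain the largest squared bias at $\lambda_0$. Squared bias is nondecreasing in $\lambda$ and variance is decreasing, so $R(\lambda;b)\ge m_0$ for every $\lambda$. Theorem \ref{thm:avg}(1) gives $O(b)\ge m_0/4$, which proves the claim. We do not claim that the constant $1/8$ is sharp.

\end{document}
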